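\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Rd}{\mathbb{R}^d}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\knl}{\mathfrak{K}}
\newcommand{\Hx}{\mathcal{H}_X}
\newcommand{\Ho}{\mathcal{H}_\Omega}
\newcommand{\Vo}{\mathcal{V}_\Omega}
\newcommand{\prj}{\mathbf{P}_\Omega}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\nn}{\mathfrak{n}}
\newcommand{\Es}{E^{\mathrm{s}}}
\newcommand{\Eu}{E^{\mathrm{u}}}
\newcommand{\Ecu}{E^{\mathrm{cu}}}
\newcommand{\En}{E^{\mathrm{n}}}
\newcommand{\Ws}{W^{\mathrm{s}}}
\newcommand{\Wu}{W^{\mathrm{u}}}
\newcommand{\Wcu}{W^{\mathrm{cu}}}

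\begin{document}

\title{Critical Kernel Smoothness for RKHS Embedded Adaptive Estimation on Thin Hyperbolic Attractors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how smooth a Sobolev--Mat\'ern kernel must be for an adaptive estimator in its reproducing kernel Hilbert space (RKHS) to recover dynamics transverse to a chaotic attractor. The plant is a smooth, controllable system in $\Rd$ with exactly measured state, and the hypothesis space is $H^s(\Rd)$ with $s>d/2+1$. The attractor is hyperbolic with $k\ge2$ contracting directions, and it is thin: it lies in a $C^1$ manifold $M$ that contains only the weakest of them. The critical index is
\[
s_*=\frac k2+\inf\frac{\chi_2-h/2}{\chi_1},
\]
where the infimum runs over ergodic measures, $h$ is the entropy, and $\chi_1<\chi_2$ are the two weakest contraction exponents. Consider almost any initial state in the basin. If $s<s_*$, no derivative transverse to $M$ is identified, and an open half-space of initial estimates leads to a model in which the attractor is unstable. If $s>s_*$, then for an open and dense set of plants a transverse derivative is identified at every point of the attractor. When $M$ is a hypersurface this yields the full Jacobian, and the identified model eventually has an orbit equivalent attractor. In that case there is also a rigidity theorem: for each exceptional plant, no index $s$ identifies a transverse derivative. The endpoint $s=s_*$ is not decided.
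\end{abstract}

\section{Introduction}
\label{sec:intro}
An adaptive estimator sees an unknown nonlinearity along a single trajectory, which typically settles on a set $\Omega$ of measure zero. We consider the ordinary differential equation (ODE)
\begin{equation}
\label{eq:plant}
\dot x(t)=F(x(t)):=Ax(t)+Bf(x(t))
\end{equation}
on $X=\Rd$, with known matrices $A$ and $B$ and unknown $f$. The RKHS embedding method \cite{bobade,guo} evolves an estimate $\hat f(t)$ in a reproducing kernel Hilbert space $\Hx$. Its errors $\tilde x=x-\hat x$ and $\tilde f=f-\hat f$ obey
\begin{equation}
\label{eq:err}
\begin{bmatrix}\dot{\tilde x}\\ \dot{\tilde f}\end{bmatrix}
=\begin{bmatrix}A&B\mathcal E_{x(t)}\\-\mu(B\mathcal E_{x(t)})^*P&0\end{bmatrix}
\begin{bmatrix}\tilde x\\ \tilde f\end{bmatrix},
\end{equation}
where $\mathcal E_x$ is evaluation at $x$, $\mu>0$ is a gain, and $P$ solves a Lyapunov equation.

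Guo, Paruchuri and Kurdila \cite{guo} ask where, and in what sense, $\hat f(t)$ approaches $f$. They answer in terms of the subspace $\Ho$ generated by the kernel functions centered in $\Omega$, and deduce convergence of the values of $\hat f(t)$ on $\Omega$. Correct values make $\Omega$ invariant for the identified model. They do not make it attracting, since attraction depends on derivatives in directions that leave $\Omega$. A model can therefore fit every observed velocity and still fail in simulation.

The main result of this paper locates the kernel smoothness at which such derivatives become identifiable, for a class of chaotic attractors carried by a lower-dimensional manifold. The mechanism is that this manifold is usually only finitely smooth. A rough hypothesis space contains a function that vanishes on $\Omega$ with nonzero slope, and no sample on $\Omega$ can detect it. A sufficiently smooth hypothesis space contains no such function.

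\subsection{Historical Perspectives}
For finitely many parameters, convergence is governed by persistence of excitation (PE) \cite{morgan}, and weaker excitation gives convergence on a subspace \cite{boyd}. For radial basis networks, accuracy near a recurrent orbit is studied in \cite{wang}. In the RKHS setting, \cite{kgp} relates PE sets to positive limit sets and proposes Sobolev--Mat\'ern kernels, and \cite{guo} proves norm convergence of the projection of $\tilde f(t)$ onto $\Ho$ under a partial PE condition. Uniform excitation of an infinite-dimensional space is impossible, as noted in \cite{brivadis}. For the kernels and trajectories considered here the partial PE condition fails as well (Section \ref{sec:problem}), so we do not use it.

\subsection{Non-parametric Estimation of Attractors}
It is known that the tangent directions of an attractor limit the Lyapunov exponents that data can determine \cite{sauer,ott}. Park, Yang and Chandramoorthy \cite{park} show that models with small velocity error can have wrong long-time behavior, and they obtain guarantees by assuming accuracy in $C^1$. Contracting exponents are especially hard to recover in practice \cite{ko}. Shumaylov et al.\ \cite{shumaylov} characterize uniqueness of the vector field among continuous and among analytic functions, and show that an attractor of dimension greater than $d-1$ suffices in the analytic class. Mat\'ern spaces lie between those two classes, and our attractors have dimension at most $d-1$.

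The closest mathematical work concerns invariant manifolds. Normal hyperbolicity gives a $C^r$ manifold for $r$ below a ratio of contraction rates \cite{hps,bc}. Alternatives between a critical H\"older exponent and exceptional regularity are known for invariant graphs and distributions \cite{hnw,diaz,xu}. For self-similar functions, Jaffard \cite{jaffard} obtains Sobolev-type exponents by balancing pointwise regularity against dimension, and our formula expresses the same balance. The problem here differs in that the defining function is constrained only on a fractal subset of the manifold, and the contraction is nonlinear with variable rates.

\subsection{Contributions}
We assume throughout that $f$ is smooth, $(A,B)$ is controllable, the state is measured exactly, and $\Hx=H^s(\Rd)$ with $s>d/2+1$. Let $\Omega\subset M$ be a thin hyperbolic attractor (Definition \ref{def:thin}). Examples are all chaotic hyperbolic attractors inside three-dimensional normally attracting invariant manifolds. In terms of the entropy $h$ and the contraction exponents $\chi_1<\chi_2\le\dots\le\chi_k$ of the ergodic measures $\mm$ on $\Omega$, put
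\begin{equation}
\label{eq:sj}
s_j:=\frac k2+\inf_{\mm}\frac{\chi_j(\mm)-h(\mm)/2}{\chi_1(\mm)}\quad(2\le j\le k),\qquad s_*:=s_2 .
\end{equation}
The central result, Theorem \ref{th:main}, shows that no direction transverse to $M$ is identified when $s<s_*$. Under a transverse excitation (TE) condition, at least one is identified when $s>s_*$, and all are identified when $s>s_k$. Theorem \ref{th:generic} shows that TE holds on an open and dense set of plants, even with a scalar nonlinearity. Theorem \ref{th:rigid} shows that, when $M$ is a hypersurface, failure of TE defeats every index $s$. Thus in codimension one the threshold is either $s_*$ or infinite, for every plant.

Sections \ref{sec:review} and \ref{sec:problem} give the background and the problem. Section \ref{sec:conv} finds the possible limits of the estimator. Section \ref{sec:critical} proves the threshold, and Section \ref{sec:te} studies the TE condition. Section \ref{sec:example} treats kernel selection and constructs examples.

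\section{Reviews of RKHS and Hyperbolic Attractors}
\label{sec:review}
\subsection{Notations}
The flow of \eqref{eq:plant} is $\phi^t$, the Euclidean norm is $|\cdot|$, and $\BB(z,r)$ is an open ball. Smooth means $C^\infty$. Positive constants $c,C$ may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$.

\subsection{The Sobolev--Mat\'ern RKHS and Its Subspaces}
The Mat\'ern kernel $\knl$ of order $\nu=s-d/2>1$ has the native space $\Hx=H^s(\Rd)$, with an equivalent norm \cite{wendland}. The map $x\mapsto\knl_x=\knl(x,\cdot)$ is bounded and Lipschitz. Weak convergence in $\Hx$ implies $C^q$ convergence on compact sets for integers $q<\nu$. As in \cite{guo}, we use the orthogonal decomposition
\[
\Hx=\Ho\oplus\Vo,\qquad \Ho=\overline{\operatorname{span}}\{\knl_z:z\in\Omega\},\qquad \Vo=\{g\in\Hx:g|_\Omega=0\},
\]
and write $\prj$ for the projection onto $\Ho$.

Let $|g|_{s,\BB}$ be the top-order Sobolev--Slobodeckij seminorm on a ball $\BB$ of radius $r$. Polynomial approximation \cite{dupont}, Sobolev embedding and scaling give a polynomial $p$ of degree less than $s$ with
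\begin{equation}
\label{eq:poly}
\sup_{\BB}\big(|g-p|+r|Dg-Dp|\big)\le Cr^{\nu}|g|_{s,\BB}.
\end{equation}
For disjoint balls, $\sum_i|g|^2_{s,\BB_i}\le C\|g\|_{\Hx}^2$.

\subsection{Hyperbolic Attractors}
A \emph{hyperbolic attractor} is a compact, transitive, asymptotically stable invariant set $\Omega$ without equilibria, with a continuous invariant splitting $\Es\oplus\RR F\oplus\Eu$ in which $\Es$ is uniformly contracted and $\Eu$ is uniformly expanded. It is \emph{chaotic} if it is not a periodic orbit. Put $k=\dim\Es$ and $\Ecu=\RR F\oplus\Eu$.

The local invariant manifolds of size $\delta$ tangent to these bundles are $\Ws_\delta(z)$, $\Wu_\delta(z)$ and $\Wcu_\delta(z)$. We fix a small $\delta_0$, and let $\sigma_z$ parametrize $\Ws_{\delta_0}(z)$ as a graph over the $\delta_0$-ball of $\Es_z$. The \emph{slice} at $z$ is
\[
\Omega_z:=\Omega\cap\Ws_{\delta_0}(z).
\]
We use the following standard facts \cite{fisher,bowen,hps}.
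\begin{itemize}
\item[(H1)] The local manifolds are smooth open discs, continuous in $z$ in every $C^R$ topology, and $\Wcu_\delta(z)\subset\Omega$. For nearby $z,z'$, the set $\Ws_\delta(z)\cap\Wcu_\delta(z')$ is one point, within $C|z-z'|$ of both. For large $t$, the maps $\sigma_z^{-1}\circ\phi^t\circ\sigma_{\phi^{-t}z}$ have $C^R$ norm at most $C_Re^{-\lambda t}$, with $\lambda>0$ independent of $R$.
\item[(H2)] Periodic orbits are dense. Every $\Wu_\delta(z)$ contains a point with dense forward orbit. In every slice, the points with dense backward orbit are dense, and so are the points of $\Wu(\gamma)$ for each periodic orbit $\gamma$. If $\Omega$ is chaotic, $\gamma$ has infinitely many homoclinic orbits.
\item[(H3)] The basin is the union of the stable manifolds of points of $\Omega$. On unstable discs of bounded radius, the maps $\phi^{-t}$, $t\ge0$, have uniformly bounded volume distortion. An invariant Borel union of stable manifolds that has full volume in every unstable disc has full Lebesgue measure in the basin.
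\item[(H4)] A hyperbolic attractor of a $C^1$ vector field persists under $C^1$ small perturbations, up to an orbit equivalence close to the identity.
\end{itemize}

Let $\varsigma_1(t,z)\ge\dots\ge\varsigma_k(t,z)$ be the singular values of $D\phi^t:\Es_{\phi^{-t}z}\to\Es_z$. For an ergodic probability measure $\mm$, the contraction exponents are the almost sure limits
\begin{equation}
\label{eq:chi}
\chi_j(\mm)=-\lim_{t\to\infty}t^{-1}\log\varsigma_j(t,z).
\end{equation}
For $\mm$-almost every $z$, the same limits hold at \emph{every} point of $\Wcu_\delta(z)$. This follows from the stability of exponents under exponentially decaying perturbations \cite[Theorem 4.1]{ruelle}.

The entropy $h(\mm)$ of the time-one map is upper semicontinuous in $\mm$ \cite{fisher}. Let $\BB^-_t(z,\delta)$ be the set of points of $\Omega$ whose backward orbits stay within $\delta$ of that of $z$ for time $t$. The Brin--Katok theorem \cite{brin} states that, for ergodic $\mm$ and almost every $z$,
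\begin{equation}
\label{eq:bk}
\lim_{\delta\to0}\liminf_{t\to\infty}-t^{-1}\log\mm(\BB^-_t(z,\delta))=h(\mm).
\end{equation}
Finally, we use the variational principle \cite{walters}. The pressure of a continuous potential $\psi$ is the supremum of entropy plus $\int\psi$ over invariant measures. It bounds the exponential growth rate of the sums, over $(n,\delta)$-separated sets, of the exponentiated Birkhoff sums of $\psi$.

\section{Problem Statement}
\label{sec:problem}
\subsection{RKHS Embedding Method}
In \eqref{eq:plant}, $A$ is Hurwitz, $B\in\RR^{d\times m}$ has full column rank, $(A,B)$ is controllable, and $f:\Rd\to\RR^m$ is smooth with compact support. The setting of \cite{guo} has $m=1$. With $A^TP+PA=-Q$ and $Q>0$, the estimator is
\[
\dot{\hat x}=A\hat x+B\hat f(t,x(t)),\qquad \dot{\hat f}=\mu\,\knl_{x(t)}B^TP(x-\hat x),
\]
where $\hat f(t)\in\Hx^m$. Along \eqref{eq:err},
\begin{equation}
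\label{eq:V}
V:=\tilde x^TP\tilde x+\mu^{-1}\|\tilde f\|^2_{\Hx^m}\quad\text{satisfies}\quad\dot V=-\tilde x^TQ\tilde x .
\end{equation}
The \emph{identified model} at time $t$ is the vector field $\hat F_t(y)=Ay+B\hat f(t,y)$.

Controllability enters as follows. Let $Y(t)$ be the fundamental matrix of the linearization along a trajectory. The pair $(A+BDf(x(t)),B)$ is feedback equivalent to $(A,B)$. Hence, for every open interval $I$,
\begin{equation}
\label{eq:ctrl}
\Big\{\int_I Y(t)^{-1}Bu(t)\,dt:u\in C_c^\infty(I;\RR^m)\Big\}=\Rd .
\end{equation}

\begin{definition}[Identified directions]
For $z\in\Omega$, let
\[
\TT_z:=\{v\in\Rd:Dg(z)v=0\text{ for all }g\in\Vo\}.
\]
\end{definition}
\noindent These spaces depend on $s$, and Theorem \ref{th:conv} justifies their name. Cutoffs and smooth changes of variable preserve $H^s$ locally, so $D\phi^t\TT_z=\TT_{\phi^tz}$. For every $n$, the set $\{z:\dim\TT_z\le n\}$ is therefore invariant. It is also open in $\Omega$, because the gradients $Dg$ are continuous.

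\subsection{Thin Attractors and the TE Condition}
The partial PE conditions of \cite{guo} imply $\int_t^{t+\Delta}g(x(\tau))^2d\tau\ge c\|\prj g\|^2_{\Hx}$ for all $g\in\Hx$. Take a bump function $0\le g\le1$ that equals one at a point of $\Omega$, and shrink its support. Along a nonconstant trajectory the left side tends to zero, whereas the right side stays bounded below. We therefore work with conditions on the geometry of $\Omega$.

\begin{definition}[Thin attractor]
\label{def:thin}
A chaotic hyperbolic attractor with $k\ge2$ is \emph{thin} if the following hold.
\begin{enumerate}
\item There is a continuous invariant splitting $\Es=E^1\oplus\En$ with $\dim E^1=1$ for which the rates
\[
a_t(z):=\|D\phi^t|E^1_{\phi^{-t}z}\|,\qquad b_t(z):=\|D\phi^t|\En_{\phi^{-t}z}\|
\]
satisfy $b_t\le Ce^{-ct}a_t$ for $t\ge0$.
\item $\Omega$ lies in an embedded $C^1$ manifold $M$ with $T_zM=\Ecu_z\oplus E^1_z$ for all $z\in\Omega$.
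\end{enumerate}
\end{definition}
\noindent The codimension of $M$ is $k-1$. Thinness persists under $C^1$ small perturbations \cite[Main Theorem and Corollary 1.4]{bc}.

\begin{definition}[TE condition]
A hyperbolic attractor is \emph{transversely exciting} if there is an integer $\ell\ge1$ with the following property. For every $z\in\Omega$, each $C^\ell$ function that is defined near $z$ in $\Ws_{\delta_0}(z)$ and vanishes on $\Omega_z$ has zero derivative at $z$.
\end{definition}
\noindent The condition does not involve the kernel, and $\ell$ may be arbitrarily large. The threshold will not depend on $\ell$.

\section{Convergence of RKHS Embedding Method}
\label{sec:conv}
\begin{theorem}
\label{th:conv}
Let $\Omega$ be a hyperbolic attractor. For Lebesgue almost every $x_0$ in its basin and every initial error, $\tilde x(t)\to0$ and $\tilde f(t)$ converges weakly to some $\tilde f_\infty\in\Vo^m$. The map $(\tilde x(0),\tilde f(0))\mapsto\tilde f_\infty$ is linear, bounded and onto $\Vo^m$.
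\end{theorem}

\begin{proof}
Give $w=(\tilde x,\tilde f)$ the norm $\sqrt V$. The evolution operators of \eqref{eq:err} are invertible, and they are contractions by \eqref{eq:V}. Their generator is Lipschitz in $x$. By Duhamel's formula, solutions $w,w'$ along trajectories $x,x'$ with $w(t_0)=w'(t_0)$ satisfy
\begin{equation}
\label{eq:duhamel}
\|w(t)-w'(t)\|\le C\|w(t_0)\|\int_{t_0}^t|x-x'|\,d\tau .
\end{equation}

\emph{Step 1: a sampled error costs energy.} Consider trajectories in a fixed compact set, with $V(0)\le1$. For all $L,\epsilon>0$ there is $\eta>0$ such that
\begin{equation}
\label{eq:cost}
V(n)-V(n+L)\le\eta\quad\Longrightarrow\quad|\tilde x(\tau)|+|\tilde f(n,x(\tau))|\le\epsilon\quad(n\le\tau\le n+L).
\end{equation}
Indeed, $\ddot{\tilde x}$ is bounded and $\int_n^{n+L}|\tilde x|^2\le C\eta$. By interpolation, $\tilde x$ and $\dot{\tilde x}$ are uniformly small on this interval. Then \eqref{eq:err} shows that $B\tilde f(\tau,x(\tau))$ and $\|\tilde f(\tau)-\tilde f(n)\|$ are small, and $B$ is injective. Since $V$ converges, \eqref{eq:cost} also gives $\tilde x\to0$, and hence $\dot{\tilde f}\to0$.

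\emph{Step 2: unstable discs.} Fix an initial error with $V(0)\le1$, a point $y\in\Omega$, and $\epsilon>0$. Let $W$ be a local unstable disc, and let $W'$ be the concentric disc of twice the radius. A subscript $z$ indicates the initial state. Put
\[
G_n=\{z\in W:|\tilde f_z(n,y)|\ge4\epsilon\}.
\]
For a small $r$, choose a maximal $2r$-separated set $\{z_i\}\subset\phi^nG_n$ in the leaf metric. The sets $W_i=\phi^{-n}\Wu_r(z_i)$ are disjoint subsets of $W'$, and $\operatorname{vol}G_n\le C\sum_i\operatorname{vol}W_i$ by (H3).

Backward orbits in an unstable disc approach each other exponentially, so the integral in \eqref{eq:duhamel} over $[0,n]$ is $O(r)$ for initial states in the same $W_i$. If $r$ is small, independently of $n$, it follows that $|\tilde f_z(n,\cdot)|\ge2\epsilon$ on $\BB(y,r)$ for all $z\in W_i$.

By (H2) and compactness, there is $L$ such that a fixed fraction of every unstable disc of radius $r$ enters $\BB(y,r)$ within time $L$. By (H3) and \eqref{eq:cost}, a fixed fraction of each $W_i$ loses energy at least $\eta$ during $[n,n+L]$. Consequently
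\[
\sum_n\operatorname{vol}G_n\le C\int_{W'}\sum_n\big(V_z(n)-V_z(n+L)\big)\,dz<\infty .
\]
The Borel--Cantelli lemma now gives $\tilde f_z(t,y)\to0$ for almost every $z\in W$.

\emph{Step 3: the basin.} Call an initial state good if $\tilde f(t)\to0$ pointwise on $\Omega$ for every initial error. Using countable dense sets of points $y$ and of initial errors, we see that the good set is Borel and has full volume in each unstable disc. It is invariant because the evolution operators are invertible. It is a union of stable manifolds, by \eqref{eq:duhamel} with $t_0\to\infty$. By (H3), almost every state in the basin is good.

\emph{Step 4: the limit.} For a good state, $\prj\tilde f(t)\to0$ weakly. Moreover, $\|(I-\prj)\knl_x\|\le C\operatorname{dist}(x,\Omega)$, so
\[
\int_{t_0}^\infty\|(I-\prj)\dot{\tilde f}\|\,dt\le Ce^{-ct_0}\|w(t_0)\| .
\]
Thus $(I-\prj)\tilde f(t)$ converges to some $\tilde f_\infty\in\Vo^m$. For large $t_0$ and data $w(t_0)=(0,g)$ with $g\in\Vo^m$, the map $g\mapsto\tilde f_\infty$ is within $1/2$ of the identity, and hence is onto. Invertibility of the evolution on $[0,t_0]$ completes the proof.
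\end{proof}

For these initial states, $D\hat f(t,z)v\to Df(z)v$ for all initial estimates if $v\in\TT_z$. If $v\notin\TT_z$, the limit is wrong for every initial error outside a proper closed subspace.

\begin{corollary}
\label{cor:model}
Let $\Omega$ and $x_0$ be as in Theorem \ref{th:conv}, and let $\hat F_\infty=F-B\tilde f_\infty$.
\begin{enumerate}
\item[(a)] Suppose $\TT_z=\Rd$ for all $z\in\Omega$. For every initial estimate and all large $t$, the model $\hat F_t$ has a hyperbolic attractor that is orbit equivalent to $\Omega$, by a homeomorphism that tends to the identity.
\item[(b)] Otherwise, there is an open half-space of initial errors for which $\Omega$ is not Lyapunov stable under $\hat F_\infty$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) The fields $\hat F_\infty$ and $F$ agree to first order on $\Omega$, so $\Omega$ is a transitive hyperbolic set for $\hat F_\infty$. Its local stable manifolds through the disc $\Wcu_\delta(z)\subset\Omega$ form a continuous transverse family, and they cover a neighborhood of $z$. Thus $\Omega$ is an attractor for $\hat F_\infty$. Since $\hat F_t\to\hat F_\infty$ in $C^1$ on compact sets, (H4) applies.

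(b) Choose a periodic orbit $\gamma$ on which $\TT\ne\Rd$. By \eqref{eq:ctrl} and invariance, $\TT$ cannot contain the range of $B$ all along $\gamma$. Hence $Dg(z)Bv>0$ for some $z\in\gamma$, $g\in\Vo$ and $v\in\RR^m$. Multiplying $vg$ by a cutoff near $z$ shows that the bounded functional
\[
J(u)=\oint_\gamma\operatorname{tr}(BDu)\,dt
\]
is nonzero on $\Vo^m$. For $u\in\Vo^m$, the monodromy of $F+Bu$ along $\gamma$ agrees with that of $F$ on $\TT_z$. By Liouville's formula, its determinant on $\Rd/\TT_z$ is $e^{J(u)}$ times that of $F$.

If $J(u)$ exceeds a fixed constant, this quotient map has an eigenvalue of modulus greater than one. The unstable manifold of $z$ then has a tangent vector outside $\TT_z$, so it is not contained in $\Omega$. A point outside $\Omega$ therefore converges to $\Omega$ in backward time, which excludes Lyapunov stability. Take $u=-\tilde f_\infty$ and use the surjectivity in Theorem \ref{th:conv}.
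\end{proof}

A limit cycle always falls under (b), since it lies locally in a smooth hypersurface.

\section{Critical Smoothness of the Kernel}
\label{sec:critical}
\begin{theorem}
\label{th:main}
Let $\Omega$ be a thin hyperbolic attractor, let $s>d/2+1$, and define $s_j$ and $s_*=s_2$ by \eqref{eq:sj}.
\begin{enumerate}
\item[(a)] If $s<s_*$, then $\TT_z=T_zM$ for every $z\in\Omega$.
\item[(b)] If $\Omega$ is TE and $s>s_j$ for some $2\le j\le k$, then $\TT_z\supset T_zM$ and $\dim\TT_z\ge\dim M+j-1$ for every $z\in\Omega$.
\end{enumerate}
In particular, under TE, $\TT_z\ne T_zM$ for $s>s_*$, and $\TT_z=\Rd$ for $s>s_k$.
\end{theorem}

The idea is that, at scale $a_t(z)$, the attractor deviates from polynomial graphs by about $b_t(z)$. Part (a) sums upper bounds for these deviations. Part (b) shows that the deviations are really present and carry too much Sobolev energy.

\subsection{Local Geometry}
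Near $z_0\in\Omega$, use linear coordinates $(\xi,y)\in T_{z_0}M\times\En_{z_0}$ centered at $z_0$. In a small box, $\Omega$ is the graph $y=\varphi(\xi)$ of a Lipschitz function over a set $K$. Let $K_0$ be the part of $K$ in a smaller closed ball about the origin. Define
\[
e_R(\xi,r):=\min_{\deg p\le R}\ \sup_{K\cap\BB(\xi,r)}|\varphi-p| .
\]

\begin{lemma}
\label{lem:geom}
For a thin attractor, the following statements hold uniformly.
\begin{enumerate}
\item[(a)] $|\phi^tz'-\phi^tz|\asymp a_t(\phi^tz)|z'-z|$ for $z'\in\Omega_z$ and $t\ge0$.
\item[(b)] For small $r$, the slice $\Omega_z$ has a point at distance between $cr$ and $r$ from $z$. Also $T_zM\subset\TT_z$.
\item[(c)] For each $R$, all small $r$, all $\xi\in K_0$ and all polynomials of degree at most $R$,
\begin{equation}
\label{eq:remez}
\sup_{\BB(\xi,r)}|p|\le C_R\sup_{K\cap\BB(\xi,r)}|p| .
\end{equation}
\end{enumerate}
\end{lemma}

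\begin{proof}
(a) The vector $\phi^tz'-\phi^tz$ is nearly tangent to both $M$ and the stable manifold, so it is nearly parallel to $E^1$. Its length is thus comparable to the length $\zeta(t)$ of its $E^1$ component. Taylor's formula and invariance of the splitting give
\[
\zeta(n+1)=a_1(\phi^{n+1}z)\,\zeta(n)\big(1+O(\zeta(n))\big).
\]
The claim follows because $\sum_n\zeta(n)=O(\delta_0)$.

(b) Every slice meets the unstable manifolds of two different periodic orbits, so it contains a point other than its center. By (H1) and compactness, this point can be chosen at a distance bounded below. Apply (a) to the slice at $\phi^{-t}z$, and note that $a_t(z)$ is continuous in $t$ and tends to zero. The resulting secants tend to $E^1_z$, so $E^1_z\subset\TT_z$. The inclusion $\Ecu_z\subset\TT_z$ follows from $\Wcu_\delta(z)\subset\Omega$.

(c) By (b), the projected slice has $R+1$ points in $\BB(\xi,r/2)$ at mutual distances at least $c_Rr$. The projected center-unstable discs through them lie in $K$. After rescaling by $1/r$, these discs approach $R+1$ uniformly separated parallel hyperplanes as $r\to0$. No nonzero polynomial of degree at most $R$ vanishes on all of these hyperplanes within the unit ball. Compactness gives \eqref{eq:remez}.
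\end{proof}

\subsection{Kernels Below the Critical Index}
The next lemma is a Whitney-type extension in the style of \cite{jonsson}. Put $r_j=2^{-j}$, and let $Z_j$ be a maximal $r_j$-separated subset of $K_0$.

\begin{lemma}
\label{lem:glue}
Suppose that $s>d/2+1$ and that, for some $R$ and some large $J$,
\begin{equation}
\label{eq:sum}
\sum_{j\ge J}\Big(r_j^{d-2s}\sum_{\xi\in Z_j}e_R(\xi,20r_j)^2\Big)^{1/2}<\infty .
\end{equation}
Then $\TT_{z_0}=T_{z_0}M$. If $k=2$, then for every $q\ge1$ there is also $g\in H^{s+q-1}(\Rd)$ that vanishes on $\Omega$ and has $\partial_y^qg(z_0)\ne0$.
\end{lemma}

\begin{proof}
Let $p_{j,\xi}$ attain $e_R(\xi,20r_j)$. Choose smooth functions $\theta_{j,\xi}$ supported in $\BB(\xi,4r_j)$, with $i$-th derivatives $O(r_j^{-i})$, whose sum is one within $2r_j$ of $K_0$. Set $\varphi_j=\sum_{\xi\in Z_j}\theta_{j,\xi}p_{j,\xi}$. Then $\varphi_j\to\varphi$ on $K_0$. Within $2r_j$ of $K_0$,
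\[
\varphi_j-\varphi_{j-1}=\sum_{\xi\in Z_j}\sum_{\xi'\in Z_{j-1}}\theta_{j,\xi}\,\theta_{j-1,\xi'}\,(p_{j,\xi}-p_{j-1,\xi'}).
\]
In a nonzero term, $\BB(\xi,20r_j)\subset\BB(\xi',20r_{j-1})$. By \eqref{eq:remez} and scaling, the $i$-th derivatives of that term are at most $Cr_j^{-i}e_R(\xi',20r_{j-1})$. The terms have bounded overlap.

Let $\kappa_j$ be a cutoff on $\Rd$ that equals one near the graph of $\varphi|_{K_0}$, is supported within $r_j$ of it, and has $i$-th derivatives $O(r_j^{-i})$. The part of its support above $\BB(\xi',4r_{j-1})$ has volume $O(r_j^d)$. Interpolation between integer Sobolev norms gives
\[
\|\kappa_j(\varphi_j-\varphi_{j-1})\|_{H^s}^2\le Cr_j^{d-2s}\sum_{\xi'\in Z_{j-1}}e_R(\xi',20r_{j-1})^2 .
\]
By \eqref{eq:sum}, the series
\begin{equation}
\label{eq:series}
g=\kappa_J(y-\varphi_J)^q+\sum_{j>J}\kappa_j\big[(y-\varphi_j)^q-(y-\varphi_{j-1})^q\big]
\end{equation}
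with $q=1$ converges in $H^s$, and hence in $C^1$. It vanishes on the graph over $K_0$, and $\partial_yg(z_0)=I$. After a cutoff near $z_0$, its $k-1$ components belong to $\Vo$ and have independent gradients at $z_0$. With Lemma \ref{lem:geom}(b), this proves the first claim.

On the support of $\kappa_j$, the $i$-th derivatives of $y-\varphi_j$ and $y-\varphi_{j-1}$ are $O(r_j^{1-i})$, by \eqref{eq:remez} and the Lipschitz bound on $\varphi$. For $k=2$ and general $q$, each term of \eqref{eq:series} therefore gains a factor $r_j^{q-1}$, and the series converges in $H^{s+q-1}\subset C^q$. Each bracket has degree less than $q$ in $y$, so $\partial_y^qg(z_0)=q!$. The same cutoff completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}(a)]
\emph{Step 1: negative pressure.} Put $\psi_t=2\log b_t+(k-2s)\log a_t$. We claim that the pressure $\mathcal P_N$ of $\psi_N$ for $\phi^{-N}$ is negative for all large $N$.

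Otherwise, along a sequence $N\to\infty$, there are $\phi^N$-invariant measures for which entropy plus $\int\psi_N$ is at least $-1$. Let $\mm_N$ be their averages under the flow over $[0,N]$. Since $a_t$ is multiplicative and $b_t$ is submultiplicative,
\[
\psi_N\le L^{-1}\int_0^N\psi_L\circ\phi^{-t}\,dt+CL\qquad(L\ge1).
\]
Hence $h(\mm_N)+L^{-1}\int\psi_L\,d\mm_N\ge-CL/N$. Take a weak limit, use upper semicontinuity of entropy, and then let $L\to\infty$. Some ergodic component of the limit satisfies $h-2\chi_2+(2s-k)\chi_1\ge0$. This contradicts $s<s_*$.

Fix a large $N$, and write $\Phi=\phi^N$, $a=a_N$, $b=b_N$ and $\mathcal P=\mathcal P_N<0$. We may assume that $a\le1/4$, that $b\le a/4$, and that $D\Phi$ contracts $E^1$ more than any vector of $\Ecu$. Define
\[
\alpha_n(z)=\prod_{i=0}^{n-1}a(\Phi^{-i}z),\qquad\beta_n(z)=\prod_{i=0}^{n-1}b(\Phi^{-i}z).
\]

\emph{Step 2: polynomial approximation.} Fix a small $\epsilon>0$, and choose $R$ with $e^{-\epsilon R}\le\min b$. We claim that, for $z=(\xi,\varphi(\xi))$ with $\xi\in K_0$ and all large $n$,
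\begin{equation}
\label{eq:flat}
e_R\big(\xi,20\alpha_n(z)e^{-2\epsilon n}\big)\le C\beta_n(z)e^{\epsilon n}.
\end{equation}
Let $\delta$ be small in terms of $\epsilon$ and $R$. For $0\le i\le n$, set $z_i=\Phi^{-i}z$ and
\[
\rho_i=\delta\prod_{l=i}^{n-1}\big(a(z_l)e^{-\epsilon}\big).
\]
Use the charts $w\mapsto z_i+\rho_iw$, where $w=(w',w'')\in T_{z_i}M\times\En_{z_i}$ and the bundles $\Ecu,E^1,\En$ are declared orthogonal. On bounded sets, the map $\Phi$ from chart $i+1$ to chart $i$ is $O(\delta)$-close in $C^{R+1}$ to a linear map $\operatorname{diag}(L_i',L_i'')$ with
\[
\|(L_i')^{-1}\|\le e^{-\epsilon},\qquad\|L_i''\|=e^{\epsilon}b(z_i)/a(z_i)\le1/2 .
\]

Start with the graph $w''=0$ in chart $n$, and take successive images restricted to $|w'|\le2$. The linear part at least halves the $C^{R+1}$ norm of a graph. The nonlinear part adds $O(\delta)$ as long as that norm is at most one. We thus obtain graphs $S_i$ whose $C^{R+1}$ norms are $O(\delta)$, uniformly in $i$ and $n$.

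Points of $\Omega$ in a bounded part of a chart satisfy $|w''|\le|w'|$, because $\Omega\subset M$. If such a point lies in the unit box of chart $i$, its preimage has $|w'|\le e^{-\epsilon}+O(\delta)\le1$, so it lies in the unit box of chart $i+1$. A point of $\Omega$ in the unit box of chart $0$ therefore comes from a point at vertical distance at most one from $S_n$.

Each forward step multiplies the vertical distance to the graph by at most $\|L_i''\|+O(\delta)\le e^\epsilon\|L_i''\|$. In the original scale, the point is thus within
\[
C\rho_0e^{2\epsilon n}\beta_n/\alpha_n\le C\beta_ne^{\epsilon n}
\]
of $S_0$. In the coordinates $(\xi,y)$, the surface $S_0$ is a Lipschitz graph over $\BB(\xi,c\rho_0)$, with derivatives of order $R+1$ bounded by $C\rho_0^{-R}$. The radius in \eqref{eq:flat} is $O(\rho_0e^{-\epsilon n})$. On that ball, the Taylor remainder of the graph is at most $Ce^{-\epsilon nR}\le C\beta_n$. This proves \eqref{eq:flat}.

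\emph{Step 3: counting.} For a point $z$ above $Z_j$, let $n=n(z,j)$ be the largest integer with $\alpha_n(z)e^{-2\epsilon n}\ge r_j$. Then $n\asymp j$ and $r_j\asymp\alpha_n(z)e^{-2\epsilon n}$.

Decrease $\delta$ so that $\log a$ and $\log b$ vary by at most $\epsilon$ over distances at most $\delta$. Let $\Sigma_n$ be a maximal $\delta$-separated subset of $\Omega$ for the metric $\max_{0\le i\le n}|\Phi^{-i}z-\Phi^{-i}z'|$. Assign to each $z$ with $n(z,j)=n$ a point $z'\in\Sigma_n$ within $\delta$ in this metric. The values of $\alpha_n$ and $\beta_n$ at $z$ and $z'$ agree up to factors $e^{\pm\epsilon n}$.

Let $z''$ be the intersection of the local stable manifold of $\Phi^{-n}z$ with the local center-unstable manifold of $\Phi^{-n}z'$. Its first $n$ iterates stay $O(\delta)$-close to those of $\Phi^{-n}z'$, so $\Phi^nz''\in\Wcu_{C\delta}(z')$. Lemma \ref{lem:geom}(a) gives
\[
|z-\Phi^nz''|\le C\alpha_n(z)\le Ce^{2\epsilon n}r_j .
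\]
All points assigned to $z'$ thus lie within $Ce^{2\epsilon n}r_j$ of one disc of dimension $d-k$. There are at most $Cr_j^{k-d}e^{2k\epsilon n}$ of them. By \eqref{eq:flat} and the pressure bound,
\[
r_j^{d-2s}\sum_{\substack{\xi\in Z_j\\ n(z,j)=n}}e_R(\xi,20r_j)^2
\le Ce^{C_1\epsilon n}\sum_{z'\in\Sigma_n}\beta_n(z')^2\alpha_n(z')^{k-2s}
\le Ce^{(C_1\epsilon+\mathcal P/2)n},
\]
where $C_1$ depends only on $k$ and $s$. Choose $\epsilon<|\mathcal P|/(4C_1)$. Since $n\asymp j$, the terms of \eqref{eq:sum} decay exponentially. Lemma \ref{lem:glue} now applies at every $z_0$.
\end{proof}

\subsection{Kernels Above the Critical Index}
We first turn the qualitative TE condition into an inequality with an arbitrarily small loss. Write $\|u\|_{R,z}=\|u\circ\sigma_z\|_{C^R}$ and $[u]_z=\sup_{\Omega_z}|u|$.

\begin{lemma}
\label{lem:markov}
If $\Omega$ is TE, then for each $\theta\in(0,1)$ there are $R$ and $C$ such that
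\[
\|Du(z)|\Es_z\|\le C\,[u]_z^{1-\theta}\,\|u\|_{R,z}^{\theta}
\]
for all smooth $u$ and all $z\in\Omega$.
\end{lemma}

\begin{proof}
Take $R$ large and put $n=R-\ell$. Applying TE to successive derivatives shows that a $C^{R-1}$ function vanishing on a slice has zero derivatives there through order $n$. Let $J_z(u)$ be the norm of the $n$-jet of $u\circ\sigma_z$ at the origin. For each $\eta>0$, there is $C_\eta$ with
\begin{equation}
\label{eq:ehrling}
J_z(u)\le\eta\|u\|_{R,z}+C_\eta[u]_z\qquad(z\in\Omega).
\end{equation}
If not, there are $z_i\to z$ and $u_i$ with $\|u_i\|_{R,z_i}=1$, $[u_i]_{z_i}\to0$ and $J_{z_i}(u_i)\ge\eta$. A subsequence converges in $C^{R-1}$ in the charts. By (H1), each point of $\Omega_z$ is a limit of points of $\Omega_{z_i}$. The limit function thus vanishes on $\Omega_z$ and has a nonzero $n$-jet, which is impossible.

Taylor's formula, the chain rule and (H1) give, for large $T$,
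\[
\|u\circ\phi^T\|_{R,\phi^{-T}z}\le C_R\big(J_z(u)+e^{-\lambda nT}\|u\|_{R,z}\big).
\]
Indeed, a derivative of $u$ of order $i$ is multiplied by $O(e^{-\lambda iT})$, and it is evaluated within $O(e^{-\lambda T})$ of $z$. Fix $T$ large and then $\eta$ small. With \eqref{eq:ehrling}, we obtain
\[
\|u\circ\phi^T\|_{R,\phi^{-T}z}\le e^{-\lambda(n-1)T}\|u\|_{R,z}+C[u]_z .
\]
Since $[u\circ\phi^T]_{\phi^{-T}z}\le[u]_z$, this inequality can be iterated. Choose $\bar\lambda$ with $\|D\phi^{-t}\|\le Ce^{\bar\lambda t}$ on $\Omega$. For every multiple $t\ge0$ of $T$,
\[
\|Du(z)|\Es_z\|\le Ce^{\bar\lambda t}\big(e^{-\lambda(n-1)t}\|u\|_{R,z}+[u]_z\big).
\]
Balancing the two terms gives the claim with exponent $\bar\lambda/(\lambda(n-1))$, which is at most $\theta$ for large $R$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}(b)]
Since $s>s_j$, there is an ergodic measure $\mm$ for which
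\[
\Delta':=d-2s+2\chi_j/\chi_1\ <\ \Delta:=d-k+h/\chi_1 .
\]
Put $\epsilon=(\Delta-\Delta')/4$. Suppose that the open invariant set $O=\{z:\dim\TT_z<d-k+j\}$ is nonempty.

\emph{Step 1: a measure of dimension nearly $\Delta$.} Let $C_0$ be a large geometric constant. By \eqref{eq:bk}, there are a small $\delta$ and a Borel set $G$ with $\mm(G)>0$ on which
\[
\liminf_{t\to\infty}-t^{-1}\log\mm(\BB_t^-(z,C_0\delta))>h-\epsilon\chi_1/2 .
\]
We may assume that \eqref{eq:chi} holds throughout $\Wcu_\delta(z)$ for $z\in G$. Define
\[
\nn=\int_G\operatorname{vol}_{\Wcu_\delta(z)}\,d\mm(z).
\]
By (H2), $O$ meets each of these discs in a nonempty open set. Hence $\nn(O)>0$.

Fix $z\in G$ and $x\in\Wcu_\delta(z)$. If $\Wcu_\delta(z')$ meets $\BB(x,5r)$, then $\Wcu_{2\delta}(z')$ meets $\Omega_x$ within $Cr$ of $x$. By Lemma \ref{lem:geom}(a), the backward orbit of that intersection stays $\delta$-close to that of $x$ until $a_t(x)$ falls to $Cr/\delta$. This happens at a time $t=(1+o(1))|\log r|/\chi_1$. For that time, $z'\in\BB_t^-(z,C_0\delta)$. Each disc has volume $O(r^{d-k})$ inside $\BB(x,5r)$, so
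\begin{equation}
\label{eq:mass}
\nn(\BB(x,5r))\le r^{\Delta-\epsilon}\quad\text{for all small }r .
\end{equation}

\emph{Step 2: a lower bound on Sobolev energy.} The set $O$ is a countable union of open sets $O'$, on each of which some $g\in\Vo^{k-j+1}$ has a derivative of full rank. Since $Dg$ annihilates $\Ecu$, it has full rank on $\Es$. Take $x\in O'$ as in Step 1.

By Lemma \ref{lem:geom}(a), the set $\phi^t\Omega_{\phi^{-t}x}$ lies in $\BB=\BB(x,r)$, where $r=Ca_t(x)$. Let $p$ be given by \eqref{eq:poly}. Then $Dp(x)\to Dg(x)$ as $r\to0$, and the coefficients of $p$ are $O(r^{-s})$. Because $g$ vanishes on $\Omega$, we have $|p|\le Cr^\nu|g|_{s,\BB}$ on $\Omega\cap\BB$.

The min--max formula for singular values gives $\|Dp(x)D\phi^t|\Es_{\phi^{-t}x}\|\ge c\,\varsigma_j(t,x)$. Apply Lemma \ref{lem:markov} at $\phi^{-t}x$ to the components of $p\circ\phi^t$. Their $C^R$ norms on the stable disc are $O(r^{-s})$ by (H1). Therefore
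\[
r^{\chi_j/\chi_1+o(1)}=\varsigma_j(t,x)\le C\big(r^\nu|g|_{s,\BB}\big)^{1-\theta}r^{-s\theta}.
\]
Taking $\theta$ sufficiently small, we conclude that
\begin{equation}
\label{eq:energy}
|g|^2_{s,\BB(x,r)}\ge r^{\Delta'+\epsilon}\quad\text{for all small }r .
\end{equation}

\emph{Step 3: contradiction.} By \eqref{eq:mass} and \eqref{eq:energy}, $\nn$-almost every $x\in O'$ satisfies
\[
\nn(\BB(x,5r))\le r^{2\epsilon}|g|^2_{s,\BB(x,r)}
\]
for all small $r$. Given $\rho>0$, choose such a ball of radius less than $\rho$ at each of these points. Extract a disjoint subfamily whose fivefold dilations cover them. Summing gives $\nn(O')\le C\rho^{2\epsilon}\|g\|_{H^s}^2$. Thus $\nn(O')=0$ for every $O'$, which contradicts $\nn(O)>0$.
\end{proof}

\section{Genericity and Necessity of the TE Condition}
\label{sec:te}
\subsection{A Sufficient Condition on One Periodic Orbit}
Let $z_*$ lie on a periodic orbit $\gamma\subset\Omega$ of period $T$. Let $\Lambda=D\phi^T|\Es_{z_*}$ have eigenvalues ordered by $|\lambda_1|\ge\dots\ge|\lambda_k|$. Call $\gamma$ \emph{nonresonant} if no $\lambda_i$ is a product of two or more of these eigenvalues, with repetitions allowed. Sternberg's theorem \cite{sternberg} then gives a smooth chart on the local stable manifold in which $\phi^T=\Lambda$.

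\begin{lemma}
\label{lem:orbit}
Let $\gamma$ be nonresonant, and let $\ell$ be an integer with $|\lambda_1|^\ell<|\lambda_k|$. Suppose that no nonzero polynomial of degree less than $\ell$ vanishes on the slice at $z_*$ in the linearizing chart. Then $\Omega$ is TE.
\end{lemma}

\begin{proof}
Choose a Euclidean norm with $\|\Lambda\|<1$ and $\|\Lambda\|^\ell\|\Lambda^{-1}\|<1$. Choose finitely many slice points that are unisolvent for polynomials of degree less than $\ell$. Applying a power of $\Lambda$, we may assume that they lie in a small ball of the chart.

Suppose that a $C^\ell$ function $u$ vanishes on a piece of a slice and has $Du(z)\ne0$ at a point of that piece. By (H2), after moving $z$ slightly and applying the flow, we may assume that $z_n=\phi^{-nT}z\to z_*$. Give the stable discs at $z_n$ centered charts that converge smoothly to the linearizing chart. For large $n$, the functions $u_n=u\circ\phi^{nT}$ are defined on the ball. They satisfy $u_{n+1}=u_n\circ G_n$, where $G_n(0)=0$ and $G_n\to\Lambda$ in $C^\ell$.

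By (H1), $u_n$ vanishes at points that converge to the unisolvent set. Taylor's formula then gives $\|u_n\|_{C^\ell}\le C\|D^\ell u_n\|_\infty$. By the chain rule,
\[
\|D^\ell u_{n+1}\|_\infty\le(\|\Lambda\|^\ell+o(1))\|D^\ell u_n\|_\infty,\qquad
|Du_{n+1}(0)|\ge(\|\Lambda^{-1}\|^{-1}-o(1))|Du_n(0)| .
\]
Thus $|Du_n(0)|/\|D^\ell u_n\|_\infty$ is unbounded, a contradiction.
\end{proof}

\begin{theorem}
\label{th:generic}
Fix $(A,B)$, and let $\mathcal F$ be the open set of smooth $f$ for which a given compact region is a trapping region of a chaotic hyperbolic attractor. In the $C^\infty$ topology on that region, TE holds on an open and dense subset of $\mathcal F$.
\end{theorem}

\begin{proof}
We show that the hypothesis of Lemma \ref{lem:orbit} is open and dense.

\emph{Openness.} Only resonances of order less than $\ell$ can occur, so nonresonance is open. The linearizing chart is $\lim_n\Lambda^{-n}\circ\Pi\circ\phi^{nT}$. Here $\Pi$ is the polynomial of degree less than $\ell$, tangent to the identity, with $\Pi\circ\phi^T=\Lambda\Pi+O(|v|^\ell)$. The convergence is geometric and locally uniform in $f$, so the chart is continuous in $f$. By (H2), the unisolvent points can be chosen homoclinic. They are then transverse intersections, and they vary continuously with $f$.

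\emph{Density of nonresonance.} We use a perturbation of the kind introduced in \cite{franks}. Let $\omega$ be a covector with $\omega F(z_*)=0$, and let $u\in C_c^\infty((0,T);\RR^m)$. There is a smooth perturbation of $f$ that vanishes on $\gamma$ and has derivative $u(t)\omega Y(t)^{-1}$ at $\phi^tz_*$. The first variation of the monodromy is
\[
Y(T)\Big(\int_0^TY^{-1}Bu\,dt\Big)\omega .
\]
By \eqref{eq:ctrl}, these variations span all endomorphisms of $\Rd/\RR F(z_*)$. Every nearby quotient monodromy is therefore attainable, including nonresonant ones.

\emph{Density of unisolvence.} Let $\gamma$ be nonresonant. Choose homoclinic points $q_i$ in the chart, on distinct orbits, as many as the dimension of the polynomial space. Let $S$ be the forward orbit of a closed local stable disc of $z_*$ that contains them. This set is compact, and the only complete orbit in it is $\gamma$. Hence we can choose $x_i=\phi^{-t_i}q_i\notin S$ with $t_i>0$.

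A homoclinic orbit accumulates only on $\gamma$. There are thus disjoint flow boxes around short arcs following the $x_i$, which avoid $S$ and meet the chosen orbits only in those arcs. In the $i$-th box, add to $f$ the function
\[
\sum_{l=1}^dc_l\,u_l(\tau(x))\,\kappa(x),
\]
where $\tau$ is the time coordinate of the box, $\kappa$ is a transverse cutoff equal to one near the arc, and the $u_l$ are compactly supported controls. By \eqref{eq:ctrl}, the $u_l$ can be chosen so that the position at time $t_i$ of the orbit from $x_i$ is a local diffeomorphism of $c$ at $c=0$.

We can thus move the $q_i$ independently to arbitrary nearby points of the stable disc. The backward orbits of the $x_i$ are unchanged, so the new points lie in $\Wu(\gamma)$ and in the perturbed attractor. The flow on $S$ is unchanged, and so is the chart. Unisolvent tuples are dense, which completes the proof.
\end{proof}

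\subsection{Necessity in Codimension One}
\begin{theorem}
\label{th:rigid}
Let $\Omega$ be a thin hyperbolic attractor with $k=2$ that is not TE. Then $\TT_z=T_zM$ for all $z\in\Omega$ and all $s>d/2+1$.
\end{theorem}

The second step below is a Cantor-set form of Journ\'e's lemma \cite{journe,nicol}. We prove it by the scaling method of \cite{simon}.

\begin{proof}
Take $\Phi=\phi^N$ with $a=a_N\le1/4$ and $b=b_N\le a/4$. Choose an integer $R>s$ such that $\ell=R+2$ satisfies $a^\ell\le b/2$ on $\Omega$.

\emph{Step 1: all slices lie in $C^{R+1}$ curves.} Since TE fails, a piece of some slice lies in a $C^\ell$ curve. By (H2), we may center this piece at a point $z$ with dense backward orbit. The curve is tangent to $E^1_z$, by Lemma \ref{lem:geom}(b).

On the stable disc at $\Phi^{-n}z$, use coordinates $(v_1,v_2)$ along $E^1$ and $\En$, magnified by $1/\rho$. In these coordinates, $\Phi^{-1}$ is $O(\rho)$-close in $C^\ell$ to $\operatorname{diag}(\pm1/a,\pm1/b)$. Given $\eta>0$, the part of the slice in the unit box has $|v_2|\le\eta$ if $\rho$ is small. It also contains $\ell$ points with uniformly separated abscissae. Hence any function $\psi$ on $[-1,1]$ whose graph contains this part satisfies
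\[
\|\psi\|_{C^\ell}\le C_\ell\big(\eta+\|\psi^{(\ell)}\|_\infty\big).
\]
Fix $\eta\le1/(2C_\ell)$. If $\|\psi^{(\ell)}\|_\infty\le\eta$, then $\|\psi\|_{C^\ell}\le1$. The image of the graph under $\Phi^{-1}$ then contains a graph over $[-1,1]$ whose $\ell$-th derivative is at most
\[
(a^\ell/b)\eta+O(\rho)\le\eta .
\]
This graph contains the next slice within the unit box, since $\Phi$ maps that box into the preceding one. For small $\rho$ the initial curve satisfies the bound, so all its backward images do.

By density of the backward orbit, the Arzel\`a--Ascoli theorem and (H1), every slice lies, within a fixed radius, in a curve with uniformly bounded $C^{R+1}$ norm.

\emph{Step 2: joint regularity.} In the coordinates at any $z_0$, we claim that
\begin{equation}
\label{eq:journe}
e_R(\xi,r)\le Cr^{R+1/2}\qquad(\xi\in K_0,\ r\le\bar r)
\end{equation}
for a small fixed $\bar r$. Suppose not. Then there are $\xi_i\in K_0$ and $\rho_i\to0$ such that
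\[
H_i:=e_R(\xi_i,\rho_i)\rho_i^{-R-1/2}\to\infty,\qquad e_R(\xi_i,r)\le2H_ir^{R+1/2}\quad(\rho_i\le r\le\bar r).
\]
Let $p_i$ be a best approximant at radius $\rho_i$. On $K^{(i)}=(K-\xi_i)/\rho_i$, define
\[
w_i(\zeta)=\frac{(\varphi-p_i)(\xi_i+\rho_i\zeta)}{e_R(\xi_i,\rho_i)} .
\]
By \eqref{eq:remez}, the best approximants at radii $r$ and $2r$ differ by $O(H_ir^{R+1/2-l})$ in their derivatives of order $l\le R$ at $\xi_i$. Summing over dyadic radii shows that the coefficients of $p_i$ are $O(H_i)$, and that
\begin{equation}
\label{eq:growth}
|w_i|\le C\tau^{R+1/2}\quad\text{on }K^{(i)}\cap\BB(0,\tau),\qquad1\le\tau\le\bar r/(2\rho_i).
\end{equation}

Through each point of $K$ pass a projected center-unstable leaf and a projected curve from Step 1. On the leaf, and on the slice points of the curve, $\varphi$ agrees with a function of bounded $C^{R+1}$ norm. Along the rescaled leaves and curves, $w_i$ therefore agrees with functions whose derivatives of order $R+1$ are $O(\rho_i^{1/2})$.

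Pass to a subsequence with $\xi_i$ convergent. In suitable linear coordinates $\zeta=(u,v)$, the rescaled leaves approach hyperplanes $v=\text{const}$ and the rescaled curves approach lines $u=\text{const}$, uniformly on bounded sets. By Lemma \ref{lem:geom}(b), we can select $R+1$ leaves whose heights converge to distinct numbers $v_0,\dots,v_R$. By \eqref{eq:growth}, along a further subsequence, $w_i$ converges on the $l$-th leaf to a polynomial $\pi_l(u)$. Define the polynomial
\[
W(u,v)=\sum_{l=0}^R\pi_l(u)\prod_{l'\ne l}\frac{v-v_{l'}}{v_l-v_{l'}} .
\]
By (H1), the curve through any point in a bounded part of $K^{(i)}$ crosses the selected leaves at slice points. Lagrange interpolation along that curve shows that $w_i-W\to0$ uniformly on bounded parts of $K^{(i)}$.

Now \eqref{eq:growth} and \eqref{eq:remez} give $\sup_{\BB(0,\tau)}|W|\le C\tau^{R+1/2}$ for all $\tau\ge1$, so $\deg W\le R$. But on $K^{(i)}\cap\BB(0,1)$, the distance from $w_i$ to the polynomials of degree at most $R$ equals one. This contradiction proves \eqref{eq:journe}.

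Finally, $\#Z_j\le Cr_j^{-d}$ and $R>s$, so \eqref{eq:journe} implies \eqref{eq:sum}. Lemma \ref{lem:glue} completes the proof.
\end{proof}

\section{Choice of Kernel and Examples}
\label{sec:example}
\subsection{Choice of Kernel Smoothness}
In codimension one, each additional order of smoothness beyond $s_*$ identifies exactly one more derivative.

\begin{corollary}
\label{cor:choice}
Let $\Omega$ be a thin hyperbolic attractor with $k=2$, let $1\le q<\nu$ be an integer, and let $x_0$ be as in Theorem \ref{th:conv}.
\begin{enumerate}
\item[(a)] If $\Omega$ is TE and $s>s_*+q-1$, then all derivatives of $\tilde f(t)$ of order at most $q$ tend to zero uniformly on $\Omega$, for every initial error.
\item[(b)] If $s<s_*+q-1$, or if $\Omega$ is not TE, then for each $z\in\Omega$ the limit of $D^q\tilde f(t,z)$ is nonzero for all initial errors outside a proper closed subspace.
\end{enumerate}
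For $q=1$, these cases give conclusions (a) and (b) of Corollary \ref{cor:model}, respectively.
\end{corollary}

\begin{proof}
For (a), apply Theorem \ref{th:main}(b) successively to the derivatives of $\tilde f_\infty$ of orders $i=0,\dots,q-1$, in the spaces $H^{s-i}$. For (b), the proofs of Theorems \ref{th:main}(a) and \ref{th:rigid} establish \eqref{eq:sum} at the index $s-q+1$. Lemma \ref{lem:glue} gives $g\in\Vo$ with $D^qg(z)\ne0$. Theorem \ref{th:conv} yields both conclusions.
\end{proof}

\begin{remark}
In terms of the Mat\'ern order, the threshold is
\[
\nu_*=s_*-\frac d2=\inf_{\mm}\Big[\frac{\chi_2(\mm)}{\chi_1(\mm)}-\frac{\Delta(\mm)}2\Big],\qquad\Delta(\mm)=d-k+\frac{h(\mm)}{\chi_1(\mm)} .
\]
Faster decay toward $M$ calls for a smoother kernel, while greater entropy lowers the requirement.
\end{remark}

\subsection{Plants with a Scalar Nonlinearity}
Both regimes occur robustly in the model of \cite{guo}.

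\begin{proposition}
For every $d\ge4$ and every $S$, there are $(A,B)$ with $m=1$ and a nonempty open set of $f$ for which \eqref{eq:plant} has a thin TE attractor with $k=d-2$ and $S<s_*<\infty$.
\end{proposition}

\begin{proof}
We first construct a third-order equation with a chaotic hyperbolic attractor. All solutions of $\dddot y=-\dot y$ are periodic, so the return map near $y=\sin t$ is the identity. In the region $0<y<1/2$, $\dot y>0$, use $y$ as the independent variable and put $w=(\dot y^2+y^2-1)/2$. The modified equation $\dddot y=\dot y(G-1)$ becomes
\[
w''=G(y,w,w'),
\]
where $G$ is at our disposal.

Over arbitrarily short intervals, this equation can approximate the following maps in $C^1$ on compact sets.
\begin{itemize}
\item Vertical diffeomorphisms $(w,w')\mapsto(w,\psi(w,w'))$ with $\partial_2\psi>0$ arise by running a vertical isotopy quickly.
\item The quarter turn arises from a quarter period of $w''=-\omega^2w$, preceded and followed by vertical scalings.
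\item Horizontal diffeomorphisms arise by conjugating vertical ones with the quarter turn.
\end{itemize}
A compactly supported diffeomorphism near the identity is a vertical map followed by a horizontal one. Hence we can approximate the endpoint of any compactly supported isotopy of the plane, in particular a map with a Plykin attractor \cite{plykin}. The rest of the return is a horizontal shear, which can be cancelled. Replacing $G$ by $\epsilon G(y,w/\epsilon,w'/\epsilon)$ keeps the construction close to the periodic orbit. By structural stability, we obtain a smooth equation $\dddot y=G_0(y,\dot y,\ddot y)$ with a chaotic hyperbolic attractor.

Now consider the scalar equation of order $d$,
\[
\Big(\frac{d}{dt}+\kappa\Big)^{d-3}\big(\dddot y-G_0(y,\dot y,\ddot y)\big)=0 .
\]
After a cutoff, it has the form \eqref{eq:plant}, with $x=(y,\dots,y^{(d-1)})$, a Hurwitz companion matrix $A$, and $B=e_d$. Solutions of the third-order equation fill a three-dimensional invariant manifold, and all normal contraction exponents equal $\kappa$. For large $\kappa$ the attractor is therefore thin.

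Under sufficiently small perturbations it remains thin and has $\chi_2\ge\kappa/2$. Both $\chi_1$ and the entropy, which is at most the positive exponent, remain bounded independently of $\kappa$. Thus $s_*>S$ for large $\kappa$. Theorem \ref{th:generic} supplies an open set of these perturbations that satisfy TE.
\end{proof}

\section{Conclusions}
On a hyperbolic attractor, and for almost every initial state, the RKHS embedded estimator with a Mat\'ern kernel identifies $f$ exactly up to the functions in $\Hx$ that vanish on the attractor. For thin attractors that satisfy the generic TE condition, transverse derivatives first become identifiable at the index $s_*$, which is determined by entropy and contraction exponents. In codimension one, this index also decides whether the identified model is guaranteed to reproduce the attractor, and the TE condition is necessary.

The endpoint $s=s_*$ remains open. In higher codimension, the index for recovery of the full Jacobian is located only in the interval $[s_2,s_k]$. The analysis concerns the noise-free, infinite-dimensional estimator and gives no rate in time.

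\end{document}
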